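# Global tracking of strictly feasible motions of fully actuated mechanical systems via saturated position feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves the global trajectory tracking problem for smooth, fully actuated mechanical systems with inputs in a compact convex set and without velocity measurements, under two feasibility conditions. The actuators must be able to hold the system at rest in every configuration, and to execute the reference at its own speed and at every lower speed. Both conditions require a margin, which may be arbitrarily small. Friction is not needed, and in its absence the second condition reduces to feasibility of the reference itself. The reference has three bounded derivatives and is bounded unless the model is periodic in the positions. The controller combines a saturated passivity-based regulator with a clock that stops the reference when tracking is lost and later recovers the delay. With an exact model and suitable gains, the closed loop is uniformly globally asymptotically stable. Without a model, suitable constant gains give any prescribed asymptotic accuracy from every initial state. If the gain may grow without bound, a single controller, determined by the input set and the margin, gives asymptotic tracking for all these systems and references. For the frictionless pendulum with periodic reference torque, the resulting torque threshold is exact.

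**Keywords.** Passivity-based control, trajectory tracking, input saturation, output feedback, dynamic extension, time scaling.

## 1 Introduction

A mechanical system can be brought to rest by attaching a spring to it and removing its energy. Passivity-based control (PBC) implements this idea with bounded forces and without velocity sensors [2]. In the design of Borja, Chan-Zheng, and Scherpen [1], the state that injects damping lies inside the saturation function. Hence, the spring and the damper share the whole range of the actuator.

This argument fails for a moving target. The reference feeds energy into the error dynamics through Coriolis terms that are quadratic in the velocity error, whereas a bounded input removes energy at a rate that is at most linear in it. Global tracking by position feedback has been addressed with unbounded inputs in [3, 4], and tracking with bounded inputs is classical for chains of integrators [5]. To the best of our knowledge, uniform global asymptotic stability under both restrictions has remained open for general frictionless arms. The closest results are the following:

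- (i) The saturated position-feedback controllers in [6, 7] are semi-global.
- (ii) Those in [8, 9] are global, but they require viscous friction that is large compared with the reference velocity.
- (iii) The PBC approach in [10] uses the model and applies to a restricted class of arms.
- (iv) Lefeber and Nijmeijer [11] obtain bounded global tracking by first steering the system close to the reference and then switching to a local tracking controller. Hybrid supervisors that unite local and global output feedbacks are studied in [12].
- (v) The recent model-free, velocity-free controllers in [13, 14] restrict the initial errors and do not enforce a prescribed input bound.

We take the regulator from [1] and the idea of regulating before tracking from [11]. We also rely on the time-scaling law of manipulator dynamics [15]. Slowing the reference online is known from torque-limited path following [16] and from movement primitives [17]. Our approach differs from these references in the following aspects:

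- (i) The controller is one ordinary differential equation, without switching or observers, and its state can be initialized arbitrarily.
- (ii) The clock recovers its delay. Thus, the system tracks the timed trajectory and not only its path.
- (iii) No part of the input range is reserved for feedforward, gravity compensation, or damping.

Our results concern smooth, fully actuated systems, and references with three bounded derivatives that are bounded unless the model is periodic. We assume that the actuators can produce, with a positive margin, every static load and the torque of every slowed version of the reference. The main contributions are:

- **C1** With an exact model, we obtain uniform global asymptotic and local exponential stability using saturated position feedback. Neither friction nor global bounds on the inertia matrix are required.
- **C2** Without a model, we obtain global tracking with any prescribed asymptotic accuracy, using constant gains beyond plant-dependent thresholds.
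- **C3** We give one controller, determined by the input set and the margin, that achieves global asymptotic tracking for every plant and reference in the class. Its input is saturated, but its gain grows without bound.
- **C4** For frictionless systems, the condition on the reference is only that its own torque be strictly feasible. If this torque is periodic, feasibility is also necessary. For the pendulum with periodic reference torque, no locally Lipschitz controller works below our torque threshold, even if it measures the velocity.

Section 2 states the problem. Section 3 presents the controller and its energy balance. Section 4 analyzes the clock and proves the main result, Theorem 1. Particular cases and examples are given in Sections 5 and 6, and Section 7 concludes.

**Caveat:** the symbol $c$ denotes a positive constant that may change from line to line. It may depend on the plant, the reference, and the fixed design functions, but never on the gains $\omega,\varepsilon$ or on the initial conditions.

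**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\nabla$ and $\nabla^2$ denote the gradient and the Hessian. A dot denotes a time derivative along solutions, and a prime denotes the derivative of a function of one variable.

## 2 Preliminaries and problem setting

Consider the system

$$
M(q)\ddot q+C(q,\dot q)\dot q+F(q,\dot q)+\nabla V(q)=u,\qquad q\in\mathbb R^n, \tag{1}
$$

where $M$, $F$, and $V$ are smooth, $M(q)$ is symmetric and positive definite, and $C$ is given by the Christoffel symbols of $M$. The friction force, which may be zero, satisfies

$$
v^\top F(q,v)\ge0,\qquad \|F(q,v)\|\le c_F(q)(1+\|v\|^2)
$$

for some continuous $c_F$. The first inequality implies $F(q,0)=0$. Along (1),

$$
\frac{d}{dt}\Big[\tfrac12\dot q^\top M(q)\dot q+V(q)\Big]=\dot q^\top(u-F). \tag{2}
$$

The input must belong to a compact convex set $\mathcal U$ with nonempty interior and diameter $\delta$. For $\mu>0$, let $\mathcal U_\mu$ be the set of centers of closed balls of radius $\mu$ contained in $\mathcal U$. This set is compact and convex. Every point within distance $\mu$ of $\mathcal U_{2\mu}$ belongs to $\mathcal U_\mu$.

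**Assumption 1.** The reference $q_d:\mathbb R\to\mathbb R^n$ is $C^3$, and $q_d',q_d'',q_d'''$ are bounded. Moreover, either $q_d$ is bounded, or $M$, $F$, and $\nabla V$ are $2\pi$-periodic in each $q_i$.

In the periodic case, compactness of a set of configurations is understood modulo the periods. Tracking errors are always measured in $\mathbb R^n$.

Define the inverse dynamics

$$
\mathcal T(q,v,a):=M(q)a+C(q,v)v+F(q,v)+\nabla V(q)
$$

and the reference torque $u_d:=\mathcal T(q_d,q_d',q_d'')$. The motion $q_d(\sigma(t))$ requires the torque $T(\sigma,\dot\sigma,\ddot\sigma)$, where

$$
T(\sigma,s,a):=\mathcal T\big(q_d(\sigma),\,s\,q_d'(\sigma),\,s^2q_d''(\sigma)+a\,q_d'(\sigma)\big). \tag{3}
$$

The next two assumptions involve a margin $\mu>0$, which may be arbitrarily small.

**Assumption 2.** $\nabla V(q)\in\mathcal U_{2\mu}$ for all $q\in\mathbb R^n$.

**Assumption 3.** $T(\sigma,s,0)\in\mathcal U_{2\mu}$ for all $\sigma\in\mathbb R$ and $s\in[0,1]$.

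Assumptions 1–3 are in force throughout Sections 3 and 4.

**Problem formulation.** Find a dynamic controller such that:

- The only plant variable that it measures is $q$.
- The input satisfies $u(t)\in\mathcal U$ at all times.
- The errors $q-q_d$ and $\dot q-\dot q_d$ tend to zero from every initial state of the plant and the controller.

Uniform global asymptotic stability (UGAS) means uniform stability, uniform global boundedness, and uniform global attractivity.

## 3 Control design

We first choose the saturation. Let $\Phi:\mathbb R^n\to\mathbb R$ be smooth, with $\nabla^2\Phi>0$, and such that $\nabla\Phi$ maps $\mathbb R^n$ onto the interior of $\mathcal U$. Then $\nabla\Phi$ has a smooth inverse, denoted by $\Theta$. For the box $|u_i|\le U_i$, we may take $\Phi(w)=\sum_iU_i\ln\cosh w_i$, as in [1].

In general, we may take $\Phi(w)=\ln\int_{\mathcal U}\exp(w^\top u)\,du$. Its gradient and Hessian are the mean and the covariance of a positive probability density on $\mathcal U$. Moreover, for every interior point $\bar u$, the function $\Phi(w)-\bar u^\top w$ is radially unbounded, so it has a critical point.

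Set

$$
R:=1+\delta+2\max_{u\in\mathcal U_\mu}\|\Theta(u)\|. \tag{4}
$$

Fix smooth functions $\chi:\mathbb R^n\to[0,1]$ and $\psi:\mathbb R\to[0,1]$ such that

$$
\chi(z)=\begin{cases}1,&\|z\|\le R,\\0,&\|z\|\ge2R,\end{cases}
\qquad
\psi(r)=\begin{cases}0,&r\le1/3,\\1,&r\ge2/3.\end{cases}
$$

The controller states are $x_c\in\mathbb R^n$, the clock $\sigma\in\mathbb R$, and $r=(r_1,r_2)\in\mathbb R^2$. The gains are $\omega\ge2$ and $\varepsilon\in(0,1/2]$. Define

$$
q_r:=q_d(\sigma),\qquad e:=q-q_r,\qquad z:=\omega^2e,\qquad \ell:=t-\sigma .
$$

The control law is

$$
u=\nabla\Phi(w),\qquad w:=\Theta(\hat u)-z-x_c,\qquad \dot x_c=\omega\,(u-\hat u-x_c), \tag{5}
$$

and the clock evolves according to

$$
\dot\sigma=s:=\psi(r_2)(1+\varepsilon\tanh\ell),\qquad
\dot r_1=\chi(z)-r_1,\qquad
\dot r_2=\varepsilon\big(\psi(r_1)-r_2\big). \tag{6}
$$

We consider three choices of the gains and of the bias $\hat u$. Let $u_0$ be any fixed point of $\mathcal U_\mu$.

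- **D1** (exact model). The gains are constant and $\hat u=T(\sigma,s,\dot s)$.
- **D2** (no model). The gains are constant and $\hat u=u_0$.
- **D3** (no model, no tuning). The gains are $\omega=1/\varepsilon=2+\ln(1+\exp\sigma)$, and $\hat u=u_0$.

We make the following observations:

- **O1** The input always lies in the interior of $\mathcal U$.
- **O2** By (6), $\dot s$ is an explicit function of $(t,\sigma,r)$. Thus, D1 involves no velocity and no algebraic loop. Designs D2 and D3 do not even use derivatives of $q_d$.
- **O3** The clock never runs backward, and $\dot\ell\ge0$ whenever $\ell\le0$. Hence, if $\sigma(t_0)=t_0$, the controller reads the reference only on $[t_0,t]$.
- **O4** For a box, constant $\sigma$, and $\hat u=0$, the law (5) is the regulator of [1, Proposition 3], with zero bias and a rescaled $x_c$.

The state $r_1$ records how often the position error has recently been small. The following proposition shows that the modified reference $q_r$ remains feasible for small $\varepsilon$, whatever the plant does.

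**Proposition 1.** *Let $u_r:=\mathcal T(q_r,\dot q_r,\ddot q_r)=T(\sigma,s,\dot s)$. Along (6), for any continuous signal $z$:*

*(i) $0\le s\le1+\varepsilon$, $\ |\dot s|\le c\varepsilon$, $\ |\ddot s|\le c$, and $0\le\dot\omega\le s$.*

*(ii) The first three time derivatives of $q_r$, and $\dot u_r$, are bounded by $c$.*

*(iii) There exists $\varepsilon_*\in(0,1/2]$ such that $u_r\in\mathcal U_\mu$ whenever $\varepsilon\le\varepsilon_*$.*

*Proof.* To prove (i), note that the bounds on $s$ and $\dot\omega$ follow from the definitions. In particular, $|\dot\ell|\le1$. In D3, $|\dot\varepsilon|=\varepsilon^2\dot\omega\le\varepsilon$. The derivatives of $\psi$ vanish outside $[1/3,2/3]$. Therefore, for every $r\in\mathbb R^2$,

$$
\Big|\frac d{dt}\psi(r_1)\Big|\le c,\qquad
\Big|\frac d{dt}\psi(r_2)\Big|\le c\varepsilon,\qquad
\Big|\frac{d^2}{dt^2}\psi(r_2)\Big|\le c .
$$

Differentiating $s$ gives $|\dot s|\le c\varepsilon$. Then $\ddot\ell=-\dot s$ and $\ddot\varepsilon$ are bounded, and a second differentiation gives $|\ddot s|\le c$.

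Item (ii) follows from (i), Assumption 1, and the chain rule.

To prove (iii), note that (3) and (i) yield

$$
\|u_r-T(\sigma,\min\{s,1\},0)\|\le c\varepsilon .
$$

By Assumption 3, it suffices to take $c\varepsilon_*\le\mu$. ∎

In D1 we always take $\varepsilon\le\varepsilon_*$. Thus, in all three designs, $\hat u\in\mathcal U_\mu$, $\|\dot{\hat u}\|\le c$, and the closed-loop vector field is $C^1$. Moreover, $\omega$ is nondecreasing and $\varepsilon$ is nonincreasing. Since $\omega$ grows at most linearly in time,

$$
\int_{t_0}^\infty\varepsilon\,dt=\infty \tag{7}
$$

along every solution defined on $[t_0,\infty)$.

We call (1), (5), with constant $\omega$, $q_r$, and $\hat u\in\mathcal U_\mu$, the *frozen system*. The closed loop obeys such a system on every interval where $s\equiv0$.

**Proposition 2.** *The following statements hold.*

*(i) Every closed-loop solution exists for all $t\ge t_0$ and satisfies*

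$$
\|x_c(t)\|\le\delta+\|x_c(t_0)\|\exp(t_0-t),\qquad |r_i(t)|\le1+|r_i(t_0)|. \tag{8}
$$

*On $[t_0,t_0+\tau]$, the signals $e$ and $\dot q$ admit a bound that depends only on $\tau$ and on a bound for $(e,\dot q,x_c)(t_0)$.*

*(ii) Every solution of the frozen system satisfies $\dot q\to0$ and $\limsup_{t\to\infty}\|z\|\le R-1$.*

*(iii) In D3, $\sigma\to\infty$ along every solution.*

*Proof.* To prove (i), note that (8) follows from (5), (6), $\|u-\hat u\|\le\delta$, and $\omega\ge1$. Define $\eta:=u-\hat u-x_c$ and

$$
E:=\tfrac12\dot q^\top M(q)\dot q+V(q)-V(q_r)+\frac1{\omega^2}\Big[\Phi(w)+\hat u^\top x_c+\tfrac12\|x_c\|^2\Big].
$$

We have $V(q)-V(q_r)=\bar g^\top e$, where $\bar g:=\int_0^1\nabla V(q_r+\lambda e)\,d\lambda\in\mathcal U_{2\mu}$. Set $\bar u:=\bar g-\mu e/\|e\|$, or $\bar u:=\bar g$ if $e=0$. Then $\bar u\in\mathcal U_\mu$, and convexity gives

$$
\Phi(w)\ge\Phi(\Theta(\bar u))+\bar u^\top\big(w-\Theta(\bar u)\big)\ge-\omega^2\bar u^\top e-c(1+\|x_c\|).
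$$

Since $\tfrac12\|x_c\|^2-c\|x_c\|$ is bounded below,

$$
E\ge\tfrac12\dot q^\top M(q)\dot q+\mu\|e\|-c. \tag{9}
$$

From (2) and (5),

$$
\begin{aligned}
\dot E={}&-\dot q^\top F-\frac{\|\eta\|^2}{\omega}+\big(u-\nabla V(q_r)\big)^\top\dot q_r+\frac1{\omega^2}\Big[u^\top\frac{d}{dt}\Theta(\hat u)+x_c^\top\dot{\hat u}\Big]\\
&-\frac{2\dot\omega}{\omega^3}\Big[\Phi(w)+\hat u^\top x_c+\tfrac12\|x_c\|^2+u^\top z\Big].
\end{aligned}
$$

The gradient of $\Phi$ is bounded, so $|\Phi(w)|\le c(1+\|w\|)$. Using also $\|\dot q_r\|\le cs$ and $0\le\dot\omega\le s$, we obtain

$$
\dot E\le-\frac{\|\eta\|^2}{\omega}+c\big(1+\|e\|+\|x_c\|^2\big)\big(s+\|\dot{\hat u}\|\big). \tag{10}
$$

By (8), (9), and Grönwall's inequality, $E$ is bounded on any interval in terms of the initial data and of the integral of $s+\|\dot{\hat u}\|\le c$. A bound on $E$ bounds $e$. It therefore confines $q$ to a compact set, where $M$ is uniformly positive definite, and so it bounds $\dot q$. Since $\dot\sigma$ is bounded, (i) follows.

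To prove (ii), consider first a solution of the frozen system with $\eta\equiv0$. We have the chain of implications

$$
x_c\text{ constant}\implies u\text{ constant}\implies w\text{ constant}\implies q\text{ constant}\implies u=\nabla V(q).
$$

Thus, $u\in\mathcal U_\mu$ and $z=\Theta(\hat u)-\Theta(u)-(u-\hat u)$. By (4),

$$
\eta\equiv0\implies \dot q\equiv0\ \text{ and }\ \|z\|\le R-1. \tag{11}
$$

Along any solution of the frozen system, $\dot E\le-\|\eta\|^2/\omega$. The solution is therefore bounded, and (ii) follows from (11) and LaSalle's invariance principle [18, Theorem 4.4].

To prove (iii), suppose that $\sigma$ is bounded. Then $s$ is integrable, $\hat u$ is constant, and $q_r$, $\omega$, and $\varepsilon$ converge, the last one to a positive limit. By (9) and (10), the state $(q,\dot q,x_c)$ is bounded and $\int_{t_0}^\infty\|\eta\|^2dt<\infty$.

Take any sequence $t_k\to\infty$. By continuous dependence, a subsequence of the shifted solutions $(q,\dot q,x_c)(t_k+\cdot)$ converges, uniformly on compact intervals, to a solution of the frozen system with the limit parameters. This solution has $\eta\equiv0$. Hence, (11) gives $\limsup\|z\|\le R-1$.

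Consequently, $\chi(z)=1$ for all large $t$. Then $r_1\to1$ and $r_2\to1$, so $s\ge1/2$ for all large $t$. This contradicts the boundedness of $\sigma$. ∎

## 4 On the role of the clock

The clock sees only the position error, and the system may cross the reference at an arbitrarily high speed. We first show that such crossings cannot keep the clock running. The reason is that accelerations are at most quadratic in the velocity. Hence, a fast motion is almost straight over a distance that does not shrink as the speed grows.

Given $\bar\nu>0$, we call $t$ a *capture time* if

$$
\|z(t)\|\le2R,\qquad \omega(t)\|\dot e(t)\|\le\bar\nu. \tag{12}
$$

**Proposition 3.** *There exist $\bar\nu>0$ and $\omega_1\ge2$ with the following property. Suppose that $\omega(t_1)\ge\omega_1$ and that $[t_1,t_2)$, with $t_2\le\infty$, contains no capture time. Then:*

*(i) $\int_I\chi(z)\,dt\le1/10$ for every closed interval $I\subset[t_1,t_2)$ of length one.*

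*(ii) $s\equiv0$ on $[t_1+\tau_1,t_2)$, for a finite $\tau_1$ that does not depend on $t_2$. In D1 and D2, $\tau_1$ depends only on $\varepsilon$ and on a bound for $r(t_0)$.*

*Proof.* By (1), Proposition 1, and the boundedness of $u$, there exists $A>0$, independent of the gains, such that

$$
\|e\|\le1\implies\|\ddot e\|\le A(1+\|\dot e\|^2). \tag{13}
$$

Fix $\bar\nu:=\sqrt{5120AR}$.

To prove (i), let $\omega_0$ be the value of $\omega$ at the left end of $I$, and set $\rho:=2R/\omega_0^2$. Choose $\omega_1$ so that $\omega_0\ge\omega_1$ implies

$$
80A\rho\le\tfrac18,\qquad121\rho\le1,\qquad320R\le\omega_0\bar\nu .
$$

On $I$ we have $\omega_0\le\omega\le\omega_0+3/2\le2\omega_0$. Let $J:=\{t\in I:\|z(t)\|\le2R\}$. It suffices to bound the measure of this closed set.

Take $t\in J$, and set $\nu:=\|\dot e(t)\|$ and $h:=80\rho/\nu$. We have $\|e(t)\|\le\rho$. Since $t$ is not a capture time, $\nu\ge\bar\nu/(2\omega_0)$. Therefore,

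$$
\frac{80A\rho}{\nu^2}\le\frac{640AR}{\bar\nu^2}=\frac18,\qquad h\le\frac{320R}{\omega_0\bar\nu}\le1 .
$$

We claim that

$$
\|\dot e(\tau)-\dot e(t)\|\le\nu/2\qquad\text{for all }\tau\in[t,t+h]. \tag{14}
$$

Indeed, as long as this inequality holds, $\|e(\tau)\|\le\rho+\tfrac32\nu h=121\rho\le1$. Then (13) gives

$$
\|\dot e(\tau)-\dot e(t)\|\le A\big(1+\tfrac94\nu^2\big)h\le\big(\tfrac18+\tfrac9{32}\big)\nu<\frac\nu2 .
$$

The claim follows by continuity.

From (14), $\|e(\tau)\|\ge\tfrac12\nu(\tau-t)-\rho$. This exceeds $\rho$ when $\tau-t>h/20$. Hence,

$$
J\cap(t+h/20,\ t+h]=\emptyset .
$$

Starting from $t^1:=\min J$, let $t^{j+1}$ be the first point of $J$ not smaller than $t^j+h^j$, where $h^j$ is the value of $h$ at $t^j$. The process terminates because $\dot e$ is bounded on $I$. The intervals $[t^j,t^j+h^j]$ have disjoint interiors and lie in an interval of length two. The intervals $[t^j,t^j+h^j/20]$ cover $J$. Thus, $J$ has measure at most $1/10$.

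To prove (ii), note that (i) and (6) give

$$
r_1(t+1)\le\exp(-1)\,r_1(t)+1/10
$$

whenever $[t,t+1]\subset[t_1,t_2)$. Iterating and using (8),

$$
r_1(t)\le\exp(-k)\big(1+|r_1(t_0)|\big)+\tfrac16,\qquad t\in[t_1+k,t_2),
$$

for every integer $k\ge1$. Choose $k$ so that the right-hand side is at most $1/3$. From then on, $\psi(r_1)=0$ and $\dot r_2=-\varepsilon r_2$. By (7) and (8), after a further finite time $r_2\le1/3$, and this persists until $t_2$. Hence, $s=0$. For constant $\varepsilon$, these times have the stated dependence. ∎

We fix this value of $\bar\nu$. We now show that, for large $\omega$, a captured solution remains close to $q_r$ regardless of the later behavior of the clock. For $\varepsilon\le\varepsilon_*$, define $\theta_r:=\Theta(u_r)$ and $y:=(y_1,y_2,y_3)$, where

$$
y_1:=w-\theta_r,\qquad y_2:=\omega\dot e,\qquad y_3:=x_c-(u_r-\hat u).
$$

Let $\kappa:=0$ in D1, and $\kappa:=1$ in D2 and D3. From (4) and (5),

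$$
z=z_r-y_1-y_3,\qquad z_r:=\Theta(\hat u)-\theta_r-(u_r-\hat u),\qquad\|z_r\|\le\kappa(R-1). \tag{15}
$$

**Proposition 4.** *There exist $\omega_*\ge\omega_1$ and $c_0>0$ with the following property. Let $t_1$ be a capture time at which $\omega\ge\omega_*$, $\varepsilon\le\varepsilon_*$, and $\|x_c\|\le\delta+1$. Then $\|y\|\le c$ on $[t_1,\infty)$ and, for all $t\ge\tau\ge t_1$,*

$$
\|y(t)\|\le c\exp\big(-c_0\,\omega(\tau)(t-\tau)\big)\|y(\tau)\|+\frac{c\kappa}{\omega(\tau)}. \tag{16}
$$

*Proof.* By (12) and (15), $\|y(t_1)\|\le\rho_0$ for a constant $\rho_0$ that is independent of the gains. The parameter $p:=(M_r,\theta_r)$, with $M_r:=M(q_r)$, remains in a fixed compact set $P$ on which $M_r>0$. By Proposition 1, $\|\dot p\|\le c$. Define

$$
\begin{aligned}
N&:=\nabla\Phi(\theta_r+y_1)-\nabla\Phi(\theta_r),\\
B&:=\Phi(\theta_r+y_1)-\Phi(\theta_r)-\nabla\Phi(\theta_r)^\top y_1,\\
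W_0&:=B+\tfrac12y_2^\top M_ry_2+\tfrac12\|y_3\|^2 .
\end{aligned}
$$

Note that $N=u-u_r$ and $\eta=N-y_3$.

The function $B$ is convex in $y_1$, vanishes at $y_1=0$, and is positive elsewhere. It thus grows at least linearly at infinity, uniformly on $P$. Let $L$ be the maximum of $W_0$ for $\|y\|\le\rho_0$ and $p\in P$. Choose $\rho_1>\rho_0$ so that $W_0\ge6L$ for $\|y\|=\rho_1$ and $p\in P$. All the estimates below are made on the ball $\|y\|\le\rho_1$, which is independent of the gains.

We first derive the dynamics of $y$. From (1),

$$
M(q)\ddot e=N+\mathcal T(q_r,\dot q_r,\ddot q_r)-\mathcal T(q,\dot q,\ddot q_r).
$$

On the ball, $e$ and $\dot e$ are bounded, because $\omega\|e\|\le\|z\|\le c(\|y\|+\kappa)$ and $\omega\|\dot e\|=\|y_2\|$. Also, $\|N\|\le\delta$. Therefore,

$$
\omega\|\ddot e-M_r^{-1}N\|\le c\,\omega(\|e\|+\|\dot e\|)\le c(\|y\|+\kappa).
$$

Furthermore,

$$
\dot z=\omega y_2+\frac{2\dot\omega}{\omega}z,\qquad
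\dot y_2=\omega\ddot e+\frac{\dot\omega}{\omega}y_2,\qquad
\dot y_3=\omega\eta-(\dot u_r-\dot{\hat u}),
$$

and $\dot y_1=\dot z_r-\dot z-\dot y_3$. By Proposition 1, $\dot z_r$ and $\dot u_r-\dot{\hat u}$ are bounded by $c\kappa$. Hence,

$$
\dot y=\omega\,G(y,p)+\Delta,\qquad
G:=\begin{bmatrix}-y_2-\eta\\ M_r^{-1}N\\ \eta\end{bmatrix},\qquad
\|\Delta\|\le c(\|y\|+\kappa). \tag{17}
$$

We next construct a strict Lyapunov function for $G$. Let $\mathcal L$ denote the derivative along $G$ with $p$ fixed. Then

$$
\mathcal LW_0=-N^\top(y_2+\eta)+y_2^\top N+y_3^\top\eta=-\|\eta\|^2 .
$$

Let $H:=\nabla^2\Phi(\theta_r+y_1)$. On the ball, $m_0I\le H\le cI$ for some $m_0>0$. Moreover, $\mathcal L\eta=-H(y_2+\eta)-\eta$. For $W_1:=\eta^\top y_2-y_3^\top M_ry_2$, we use $N=\eta+y_3$ and Young's inequality to get

$$
\begin{aligned}
\mathcal LW_1&=-y_2^\top Hy_2-\|y_3\|^2-\eta^\top\big[(H+I+M_r)y_2+y_3-M_r^{-1}(\eta+y_3)\big]\\
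&\le-\tfrac12m_0\|y_2\|^2-\tfrac12\|y_3\|^2+c\|\eta\|^2 .
\end{aligned}
$$

On the ball, $W_0$ is bounded above and below by positive multiples of $\|y\|^2$. In addition,

$$
|W_1|\le c\|y\|^2,\qquad m_0\|y_1\|\le\|N\|\le\|\eta\|+\|y_3\| .
$$

Thus, for a small fixed $\lambda>0$ and some $c_1>0$, the function $W:=W_0+\lambda W_1$ satisfies

$$
\tfrac12W_0\le W\le2W_0,\qquad\mathcal LW\le-c_1\|y\|^2 .
$$

The function $W$ is smooth in $(y,p)$, and both $W$ and $\nabla_yW$ vanish at $y=0$ for every $p$. Hence, $\|\nabla_yW\|\le c\|y\|$ and $\|\nabla_pW\|\le c\|y\|^2$. Along (17),

$$
\dot W\le-c_1\omega\|y\|^2+c\|y\|(\|y\|+\kappa).
$$

By Young's inequality, there exist $c_0,c_2>0$ such that, for all sufficiently large $\omega$,

$$
\dot W\le-2c_0\,\omega\Big(W-\frac{c_2\kappa}{\omega^2}\Big). \tag{18}
$$

Choose $\omega_*\ge\omega_1$ so that (18) holds for $\omega\ge\omega_*$ and $c_2/\omega_*^2\le2L$.

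The inequalities $\omega\ge\omega_*$ and $\varepsilon\le\varepsilon_*$ persist after $t_1$. Since $W(t_1)\le2L$, (18) keeps $W\le2L$ as long as $y$ is in the ball. On the boundary of the ball, $W\ge3L$. Therefore, $y$ never leaves the ball.

Finally, $\omega$ is nondecreasing. By (18), the positive part of $W-c_2\kappa/\omega(\tau)^2$ decays on $[\tau,\infty)$ at rate at least $2c_0\omega(\tau)$. This gives (16). ∎

We enlarge $\omega_*$, if necessary, so that the last term of (16) is at most $1/4$. We are now ready to state the main result.

**Theorem 1.** *Suppose that the system (1) and the reference $q_d$ satisfy Assumptions 1–3, and consider the controller (5)–(6). In D1 and D2, take any $\omega\ge\omega_*$ and $\varepsilon\in(0,\varepsilon_*]$. For every initial time and every initial state of the plant and the controller, the solution exists for all future times, $u$ remains in the interior of $\mathcal U$, the states $x_c$ and $r$ are bounded, and $t-\sigma\to0$. Moreover:*

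*(i) In D1, the origin of the error*

$$
X:=\big(q-q_d(t),\ \dot q-\dot q_d(t),\ x_c,\ t-\sigma,\ r_1-1,\ r_2-1\big)\in\mathbb R^{3n+3}
$$

*is UGAS and uniformly locally exponentially stable.*

*(ii) In D2,*

$$
\limsup_{t\to\infty}\|q-q_d\|\le\frac R{\omega^2},\qquad
\limsup_{t\to\infty}\|\dot q-\dot q_d\|\le\frac c{\omega^2},
$$

*where $R$ is given by (4) and does not depend on the plant.*

*(iii) In D3, the errors $q-q_d$, $\dot q-\dot q_d$, and $u-u_d$ tend to zero. This controller is the same for all plants and references that satisfy Assumptions 1–3 with the given $\mathcal U$ and $\mu$.*

*Proof.* Existence and the bounds follow from O1 and Proposition 2(i).

We first show that every solution is captured. There exists $t_1$ such that, on $[t_1,\infty)$,

$$
\|x_c\|\le\delta+1,\qquad\omega\ge\omega_*,\qquad\varepsilon\le\varepsilon_* .
$$

This follows from (8) and, in D3, from Proposition 2(iii). Suppose that $[t_1,\infty)$ contains no capture time. By Proposition 3, the clock eventually stops for good. The solution then obeys the frozen system, with $\dot e=\dot q$. By Proposition 2(ii), (12) holds for large $t$, which is a contradiction. Hence, Proposition 4 applies.

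We next show that the clock recovers its delay. By (16), $\|y\|\le1/2$ for all large $t$. Then (15) gives $\|z\|\le R$, so $\chi(z)=1$. By (6) and (7), eventually $\psi(r_1)=1$, and later $\psi(r_2)=1$. From then on,

$$
\dot\ell=-\varepsilon\tanh\ell,\qquad s=1+\varepsilon\tanh\ell . \tag{19}
$$

By (7), $\ell\to0$. Consequently, $s\to1$ and $\dot s\to0$. Assumption 1 now gives

$$
q_r-q_d(t)\to0,\qquad\dot q_r-\dot q_d(t)\to0,\qquad u_r-u_d(t)\to0. \tag{20}
$$

To prove (ii) and (iii), note that, for large $t$,

$$
\|e\|\le\frac{R}{\omega^2},\qquad\|\dot e\|\le\frac{\|y\|}{\omega},\qquad\|u-u_r\|\le c\|y\| .
$$

By (16), $\limsup\|y\|\le c/\omega(\tau)$ for every large $\tau$. In D2, these estimates and (20) give (ii). In D3, $\omega(\tau)\to\infty$, so $y\to0$ and (iii) follows.

To prove (i), fix the gains. A direct substitution shows that $X=0$ is an equilibrium. In D1,

$$
y=(-\omega^2e-x_c,\ \omega\dot e,\ x_c).
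$$

For $r_2\ge2/3$, we have $\|q_r-q_d(t)\|+\|\dot q_r-\dot q_d(t)\|\le c|\ell|$. Hence, on this set, the norms of $X$ and $(y,\ell,r_1-1,r_2-1)$ bound each other up to factors that do not depend on $t$.

If $\|X(t_0)\|$ is small enough, then $t_0$ satisfies the hypotheses of Proposition 4. Since $\kappa=0$, the vector $y$ decays exponentially and satisfies $\|y\|\le1/2$ at all times. Thus, $\chi(z)\equiv1$. The errors $r_1-1$ and $r_2-1$ then decay monotonically at rates $1$ and $\varepsilon$, and $\ell$ decays exponentially by (19). This proves uniform exponential stability for initial errors in a ball $\mathcal B$.

Finally, let $\|X(t_0)\|\le\Lambda$, with $\Lambda$ and $t_0$ arbitrary. We show that $X$ reaches $\mathcal B$ within a time that depends only on $\Lambda$. By (8) and Proposition 3, the durations $t_1-t_0$ and $\tau_1$ can be chosen to depend only on $\Lambda$. Suppose that no capture occurs in $[t_1,t_1+\tau_1]$. Then the solution obeys the frozen system from $t_1+\tau_1$ until it is captured.

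By Proposition 2(i), the vector $(e,\dot q,x_c,q_r,\hat u)$ at time $t_1+\tau_1$ lies in a compact set that depends only on $\Lambda$. By Proposition 2(ii), the frozen solution from each point of this set reaches the open set

$$
\|z\|<2R,\qquad\omega\|\dot q\|<\bar\nu
$$

in finite time. Continuous dependence and a finite covering give a common bound $\tau_2$ for these times. Hence, a capture occurs in $[t_1,t_1+\tau_1+\tau_2]$.

After the capture, (16), (8), and (6) bound, in terms of $\Lambda$, the time needed for (19) to hold and for $y$, $r_1-1$, and $r_2-1$ to become small. Since $|\dot\ell|\le1$, the delay accumulated up to that time is also bounded in terms of $\Lambda$. By (19), $X$ reaches $\mathcal B$ within a time that depends only on $\Lambda$. Until then, Proposition 2(i) bounds $X$ in terms of $\Lambda$. Together with the exponential estimate on $\mathcal B$, this proves uniform global boundedness and uniform global attractivity. ∎

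**Remark 1.** The thresholds $\omega_*$ and $\varepsilon_*$ depend on the plant and the reference, but not on the initial conditions. Design D3 reaches them without knowing them. Its gain is tied to the clock, so it does not change while the clock is stopped and the regulator is removing energy.

## 5 Particular cases

### 5.1 Systems without friction

If $F=0$, then (3) gives the time-scaling identity of [15],

$$
T(\sigma,s,0)=s^2u_d(\sigma)+(1-s^2)\nabla V(q_d(\sigma)).
$$

Since $\mathcal U_{2\mu}$ is convex, Assumption 3 follows from Assumption 2 and $u_d\in\mathcal U_{2\mu}$. We obtain the following result.

**Corollary 1.** *Let $F=0$ and let Assumption 1 hold. Suppose that $\nabla V$ and $u_d$ take values in a compact subset of the interior of $\mathcal U$. Then Theorem 1 holds for every sufficiently small $\mu>0$.*

When $u_d$ is periodic, the condition on it is necessary up to the boundary of $\mathcal U$, even for open-loop control.

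**Proposition 5.** *Let Assumption 1 hold and let $u_d$ be periodic. If some measurable input with values in $\mathcal U$ yields $q-q_d\to0$ and $\dot q-\dot q_d\to0$, then $u_d(t)\in\mathcal U$ for all $t$.*

*Proof.* Write (1) as $\frac d{dt}[M(q)\dot q]+Y(q,\dot q)=u$. The reference satisfies the same equation with input $u_d$. The maps $M(q)v$ and $Y(q,v)$ are uniformly continuous near the reference. Hence, for each $h>0$,

$$
\frac1h\int_t^{t+h}(u-u_d)\,d\tau\to0\qquad\text{as }t\to\infty .
$$

The averages of $u$ lie in the closed convex set $\mathcal U$. By periodicity, so does the average of $u_d$ over every interval. Letting $h\to0$ completes the proof. ∎

### 5.2 Systems with viscous friction

Let $F=\mathcal D\dot q$ with $\mathcal D\ge0$, and let $\mathcal U$ be the box $|u_i|\le U_i$. By the triangle inequality, Assumptions 2 and 3 hold for some $\mu>0$ if, for each $i$,

$$
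U_i>\sup_t\big|\big(M(q_d)\ddot q_d+C(q_d,\dot q_d)\dot q_d\big)_i\big|+\sup_t|(\mathcal D\dot q_d)_i|+\sup_q\Big|\frac{\partial V}{\partial q_i}\Big| .
$$

Torque budgets of this type are customary. In contrast to [8, 9], no lower bound on $\mathcal D$ is required.

## 6 Examples

The first two examples use an obstruction based on Ważewski's retract argument [19]; see [20] for a related application to the inverted pendulum. We call a controller *regular* if it is a finite-dimensional, possibly time-varying, dynamic feedback of $(q,\dot q)$ whose equations are continuous and locally Lipschitz in the state. Designs D1–D3 are regular.

**Proposition 6.** *Consider the scalar system*

$$
M(q)\ddot q+\tfrac12M'(q)\dot q^2+k\sin q=b,
$$

*with $M$ smooth and positive. Let $b$ be generated by a regular controller with a fixed initial state, and suppose that $|b|\le\alpha<k$. Then there is no reference $q_d$ such that, from every initial state of the plant, the solution exists for all future times and $q-q_d\to0$.*

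*Proof.* We may assume that all these solutions exist for all future times. For an integer $j$, let

$$
[q_-,q_+]:=[\pi/2+2\pi j,\ 3\pi/2+2\pi j].
$$

When $\dot q=0$, we have $\ddot q<0$ at $q_-$ and $\ddot q>0$ at $q_+$.

Consider the solutions that start at rest from $q_0\in[q_-,q_+]$. Let $O_+$ be the set of $q_0$ for which, at some time $t$, we have $q(t)>q_+$ and $q>q_-$ on $[t_0,t]$. Define $O_-$ symmetrically. These sets are disjoint, and they are relatively open by continuous dependence. Moreover, $q_\pm\in O_\pm$. Since the interval is connected, some interior point $q_0$ belongs to neither.

Suppose that the solution from this point reaches an endpoint, and consider the first such time. If $\dot q=0$ there, the sign of $\ddot q$ places the solution outside the interval just before that time, which is impossible. Hence, the solution crosses the endpoint and $q_0\in O_+\cup O_-$, a contradiction.

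Thus, for each $j$, some solution stays in $[q_-,q_+]$ forever. The solutions for $j=0$ and $j=1$ remain at distance at least $\pi$, so they cannot track the same reference. ∎

### 6.1 Pendulum

Consider $\ddot q+\sin q=u$ with $|u|\le U$. Let $q_d$ satisfy Assumption 1, with $u_d$ periodic, and set

$$
U_*:=\max\Big\{1,\ \max_t|u_d(t)|\Big\}.
$$

If $U>U_*$, Corollary 1 gives global tracking from position measurements, with or without the model. If $U<U_*$, Propositions 5 and 6 show that no regular controller achieves global tracking. Hence, $U_*$ is the exact threshold, and removing the velocity sensor or the model does not raise it.

### 6.2 Rotor with variable inertia

Let $n=1$, $M(q)=2+\cos q$, $V=0$, $F=0$, and $q_d(t)=t$. Then $u_d=-\tfrac12\sin t$, and Corollary 1 applies for every input bound $U>1/2$.

Consider instead the classical structure used in [6],

$$
u=M(q)\ddot q_d+C(q,\dot q_d)\dot q_d+\nabla V(q)+b=-\tfrac12\sin q+b,
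$$

where $b$ is a regular feedback with $|b|\le\alpha$. The closed loop is the system of Proposition 6 with $k=1/2$. Global tracking therefore requires $\alpha\ge1/2$. If the input range is split beforehand between feedforward and feedback, so that $\tfrac12+\alpha\le U$, then $U\ge1$ is necessary. No choice of gains makes such a design global for $1/2<U<1$.

### 6.3 Robotic arm

The model of the Philips Experimental Robot Arm in [1] has three degrees of freedom, a periodic inertia matrix, and no friction. Its gravity torque and input constraints are

$$
\nabla V(q)=(0,\ 1.5696\sin q_2,\ 0),\qquad|u_1|\le17.1007,\qquad|u_2\pm u_3|\le7.901 .
$$

The gravity torque lies in a compact subset of the interior of this input set. A suitable saturation is given by

$$
\Phi(w)=17.1007\ln\cosh w_1+7.901\Big[\ln\cosh\frac{w_2+w_3}2+\ln\cosh\frac{w_2-w_3}2\Big],
$$

for which $u_2\pm u_3=7.901\tanh\big((w_2\pm w_3)/2\big)$. By Corollary 1, this model can globally track, from position measurements, every $C^3$ reference with three bounded derivatives whose torque satisfies the constraints with a uniform margin.

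## 7 Concluding remarks and future work

We have shown that a saturated passivity-based regulator becomes a global tracking controller when its reference is driven by the clock (6). The result holds for fully actuated systems under Assumptions 1–3. It requires neither velocity measurements nor friction, and the torque margin may be arbitrarily small.

The results are analytical, and we report no simulations or experiments. We have not estimated the duration of the transient, which may be long for large initial energies or small $\varepsilon$. The gain in D3 is unbounded, so D1 and D2 are the natural choices for noisy measurements. Future work includes explicit tuning rules, discontinuous friction, and the underactuated and non-mechanical systems considered in [1].
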